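# Consistent Planning for Rank-Dependent Utilities as Commitment Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a rank-dependent investor with a strictly concave CRRA utility in a possibly incomplete Brownian market with constant coefficients. She can commit only within the periods of a time partition. In each period she trades without constraints and ignores the earlier history. We study the resulting subgame perfect plans as the mesh tends to zero.

For time-invariant probability weighting, subject to a growth condition when relative risk aversion is at most one, we prove a dichotomy. If the weighting function is not concave, for instance inverse-S shaped, then in the limit she holds no stock and ends by exchanging her wealth for an explicit fair lottery. If it is concave, she always holds at least the Merton position, and we compute the limit under additional conditions. Hence, outside expected utility, the non-zero deterministic equilibria defined by spike variations for time-invariant weighting are never such limits.

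For smooth time-dependent weighting with an explicit curvature bound of order $\sqrt{T-t}$, the plans do converge to a spike-variation equilibrium. It is the one generated by the maximal solution of the singular ODE of Wei, Xia and Zhao.

## 1 Introduction

The rank-dependent utility (RDU) of Quiggin (1982) combines a utility function with a probability weighting function, which experiments typically find to be inverse-S shaped (Tversky and Kahneman, 1992). Continuous-time portfolio selection with RDU is well understood when the investor can commit to her initial plan; see Jin and Zhou (2008), Xia and Zhou (2016) and Xu (2016). That plan is time-inconsistent, and an investor who cannot commit has to play a game against her later selves (Strotz, 1955).

There are two standard ways to formulate this game in continuous time. The first, used by Pollak (1968) and Yong (2012), assigns each period of a partition to one self, solves the finite game backwards, and lets the mesh tend to zero. The second, due to Ekeland and Lazrak (2006), asks that no spike variation be profitable to first order. He and Zhou (2021) survey both. Discrete-time equilibria are known to converge to their continuous-time counterparts for mean–variance preferences (Czichowsky, 2013) and for certain smooth, uniformly elliptic problems (Desmettre, 2026).

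For RDU portfolio selection, to our knowledge, only the second approach has been pursued. Hu, Jin and Zhou (2021) construct equilibria in a complete market. Wei, Xia and Zhao (2024), henceforth WXZ, classify the deterministic strict equilibrium strategies (DSESes) for constant relative risk aversion (CRRA). For a time-invariant weighting function $w$, their answer depends on the number
$$h'(0)=\int_{\mathbb R}\big[\Phi(z)-w(\Phi(z))\big]\,dz,$$
where $\Phi$ is the standard normal distribution function. There is no DSES if $h'(0)<0$, and the only DSES is zero if $h'(0)>0$. Investment therefore requires $h'(0)=0$. For time-dependent weighting there can instead be a continuum of DSESes, indexed by the positive solutions of a singular ODE.

These results leave open what the investor does when there is no equilibrium, and which equilibrium she plays when there are many. This paper addresses both questions by the first approach. We keep the market of WXZ and take a strictly concave CRRA utility. Each self may use any adapted strategy in her period. We study the subgame perfect equilibria in which she ignores the history preceding that period, and call them *consistent plans*.

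In the first part (Section 3), $w$ is time-invariant, continuous and strictly increasing. If relative risk aversion is at most one, we add a growth condition that keeps the problem finite. Consistent plans then exist on every partition, and participation is decided by the concavity of $w$ (Theorem 3.4).

- If $w$ is not concave, then in the limit the investor holds no stock before the terminal time. At that time she takes her best fair lottery, which is independent of the market. Her limiting utility of discounted wealth depends neither on the Sharpe ratio nor on the horizon.
- If $w$ is concave, then on every partition she holds at least the Merton position at all times. Under additional conditions, which power weighting satisfies, the plans converge to an explicit deterministic strategy followed by a terminal lottery (Theorem 3.7). In this case WXZ show that no DSES exists.

Thus an arbitrarily small inverse-S distortion eliminates investment in the limit. Moreover, unless $w$ is the identity, no non-zero DSES of the time-invariant model is a limit of consistent plans.

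The reason is as follows. If $w$ is not concave, the best fair lottery has an atom. Spreading this atom over a width $\varepsilon$ costs at least a multiple of $\varepsilon$, a form of the first-order risk aversion of Segal and Spivak (1990). A concentration inequality shows that selves acting independently for a time $\tau$ can earn, in the limit, only $O(\varepsilon\sqrt\tau)$ without spreading it further. So they earn nothing over a short time, and the argument can be repeated.

In the second part (Section 4), the weighting is smooth and time-dependent, and its curvature obeys a bound of order $\sqrt{T-t}$. The curvature may change sign. Here the two approaches agree, and backward induction selects the DSES generated by the *maximal* solution of the singular ODE (Theorem 4.4). WXZ, and Cheng, Liang, Wang and Xia (2025) in a model with random risk aversion, select among equilibria by maximizing initial utility. The selection here comes from the game itself.

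Non-participation has been found in related models. Barberis (2012) and Ebert and Strack (2018) study sophisticated prospect-theory gamblers who decline to start, in problems where the only decision is when to stop. Liang, Wang, Xia and Yuan (2024) obtain non-participation under disappointment aversion among deterministic spike-variation equilibria. Our result also covers weighting functions for which the unique DSES is Merton's portfolio.

Section 2 sets up the game, Sections 3 and 4 contain the two parts, and Section 5 concludes. The appendices prove a first-order condition and a convergence criterion.

## 2 Problem Formulation

Throughout, $\xi$ is a standard normal variable, $Q_X$ is the quantile function of $X$, and "increasing" means non-decreasing. The letters $c$ and $K$ denote positive constants that may change from line to line and do not depend on the partition or the period.

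### 2.1 Market and Strategies

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with its augmented filtration $(\mathcal F_t)$. There are a bond and at most $d$ stocks. The excess return vector $\mu\ne0$ and the volatility matrix $\sigma$ are constant, and $\sigma\sigma^\top$ is positive definite. Since preferences will be homothetic, we take the interest rate to be zero and the initial wealth to be one.

A strategy is a progressive process $\boldsymbol\pi$ of wealth proportions with $\int_0^T|\boldsymbol\pi|^2dt<\infty$ a.s. Its wealth satisfies $dX/X=\boldsymbol\pi^\top(\mu\,dt+\sigma\,dW)$. Set
$$\theta=\sqrt{\mu^\top(\sigma\sigma^\top)^{-1}\mu},\qquad B=\theta^{-1}\mu^\top(\sigma\sigma^\top)^{-1}\sigma W,\qquad \rho(t)=e^{-\theta B(t)-\theta^2t/2}.$$
Then $B$ is a Brownian motion and $\rho X$ is a positive local martingale.

We say that $\boldsymbol\pi$ has *exposure* $a$ if $\boldsymbol\pi=a\,\theta^{-1}(\sigma\sigma^\top)^{-1}\mu$. Its wealth $X^a$ then satisfies $dX^a/X^a=a(\theta\,dt+dB)$.

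### 2.2 Preferences

Fix $\gamma<1$ and put $\eta=1-\gamma$. Let $U(x)=x^\gamma/\gamma$, or $U(x)=\log x$ if $\gamma=0$. The Merton exposure is $\theta/\eta$. The following assumption is always in force.

**Assumption 2.1.** For each $t<T$, the function $w(t,\cdot)$ is a continuous increasing bijection of $[0,1]$. If $\gamma\ge0$, then $w(t,p)\le Kp^\delta$ for some $\delta\in(\gamma,1)$.

The time-$t$ RDU of $X\ge0$ is
$$V_t(X)=\int_0^1U(Q_X(1-p))\,w(t,dp)=U(1)+\int_0^\infty\big[w(t,\mathbb P(X>x))-1_{\{x<1\}}\big]x^{-\eta}\,dx.\tag{2.1}$$
It may equal $-\infty$. For $x>0$ we have $V_t(xX)=x^\gamma V_t(X)$, or $V_t(xX)=V_t(X)+\log x$ if $\gamma=0$.

Let $\mathcal M_\tau$ be the set of laws on $[0,\infty)$ that satisfy
$$\mathbb E X^q\le\exp\frac{q\theta^2\tau}{2(1-q)}\qquad\text{for all }q\in(0,1).$$
By Hölder's inequality, it contains the law of every $X\ge0$ with $\mathbb E[X\rho(t+\tau)/\rho(t)]\le1$. The product of independent members of $\mathcal M_\tau$ and $\mathcal M_{\tau'}$ belongs to $\mathcal M_{\tau+\tau'}$. The set $\mathcal M_0=\bigcap_{\tau>0}\mathcal M_\tau$ consists of the laws with mean at most one.

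**Lemma 2.2.** *The set $\mathcal M_\tau$ is weakly compact, and on it $V_t$ is bounded above and upper semicontinuous.*

*Proof.* The set is tight, and it is closed by Fatou's lemma. The last integrand in (2.1) is non-positive for $x<1$. For $x\ge1$ it is at most $x^{-\eta}$ if $\gamma<0$. If $\gamma\ge0$, it is at most $Kx^{-q\delta-\eta}$, where we choose $q<1$ with $q\delta>\gamma$. These bounds are integrable, so Fatou's lemma applies again. ∎

### 2.3 Consistent Plans

Consider a partition $0=t_0<\dots<t_N=T$. Self $k$ controls the period $[t_{k-1},t_k)$, of length $\Delta_k$, and uses the criterion $V_{t_{k-1}}$. Write
$$\xi_k=\frac{B(t_k)-B(t_{k-1})}{\sqrt{\Delta_k}},\qquad s_k=\theta\sqrt{\Delta_k},\qquad \rho_k=e^{-s_k\xi_k-s_k^2/2}.$$
For a given strategy, put
$$R_k=\frac{X(t_k)}{X(t_{k-1})},\qquad Z_k=R_k\cdots R_N,\qquad D_k=\rho_kR_k,\qquad \chi_k=\mathbb E\big(\sqrt{D_k}-1\big)^2,$$
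with $Z_{N+1}=1$. We also write $\ell_k=\log R_k$ and $L_k=\log Z_k$.

**Definition 2.3.** A *strategy of self $k$* is a strategy on $[t_{k-1},t_k)$ adapted to $W(\cdot)-W(t_{k-1})$. It is a *best reply* to the strategies of the later selves if it maximizes $V_{t_{k-1}}(R_kZ_{k+1})$. A *consistent plan* consists of strategies of the $N$ selves, each of which is a best reply.

In a consistent plan the pairs $(\xi_k,R_k)$ are independent. By homogeneity, self $k$ faces the same conditional problem after every history. A consistent plan is therefore subgame perfect, also against history-dependent deviations.

**Proposition 2.4.** *Fix strategies of the later selves with $V_{t_{k-1}}(Z_{k+1})>-\infty$.*

*(i) Self $k$ has a best reply. Every best reply satisfies $\mathbb ED_k=1$ and $\ell_k=f_k(\xi_k)$, where $f_k:\mathbb R\to\mathbb R$ is increasing and right-continuous.*

*(ii) A best reply is at least as good as any return $R\ge0$, possibly defined on an extended space, that is independent of $Z_{k+1}$ and satisfies $\mathbb E[\rho_kR]\le1$.*

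*(iii) The best reply is unique if $w(t_{k-1},\cdot)$ is concave or convex.*

*Proof.* Write $V=V_{t_{k-1}}$ and $Z=Z_{k+1}$. We maximize $V(RZ)$ over the class in (ii).

Replacing $R$ by $Q_R(\Phi(\xi_k))$ preserves the value. By the Hardy–Littlewood inequality, it strictly lowers the cost $\mathbb E[\rho_kR]$ unless the two variables agree a.s. (see Jin and Zhou, 2008). Along a subsequence of a maximizing sequence, the quantile functions converge a.e. Fatou's lemma and Lemma 2.2 then give a maximizer.

The optimal value is at least $V(Z)>U(0)$, so scaling up a maximizer strictly improves it. Hence every maximizer has cost one and is an increasing function of $\xi_k$.

A maximizer is also positive. Indeed, suppose that $\mathbb P(R=0)>0$. If $\gamma\le0$, then $V(RZ)=-\infty$. If $\gamma>0$, comparison of quantiles gives
$$V\big(((1-\varepsilon)R+\varepsilon)Z\big)\ge(1-\varepsilon)^\gamma V(RZ)+b\,\varepsilon^\gamma$$
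for some $b>0$, and this exceeds $V(RZ)$ for small $\varepsilon$. By martingale representation, a positive function of $\xi_k$ with cost one is the return of a unique strategy of self $k$. This proves (i) and (ii).

If the weighting is concave, then $V(RZ)$ is concave in the law of $R$ by (2.1). The cost of $Q_R(\Phi(\xi_k))$ is
$$\int_0^\infty\Phi\big(\Phi^{-1}(\mathbb P(R>x))-s_k\big)\,dx,$$
which is strictly convex in that law. Mixing two different optimal laws would give a maximizer of cost less than one, which is impossible.

If the weighting is convex, then $V(X)$ is a concave and strictly monotone functional of $U(X)$. As $U$ is strictly concave, the average of two different maximizers would be strictly better than both. ∎

When all best replies are unique, backward induction shows that allowing history dependence creates no further subgame perfect equilibria.

From now on we consider any sequence of partitions whose mesh tends to zero, with a consistent plan on each. We write $\boldsymbol\pi^n$ and $X^n$ for the $n$-th plan and its wealth, and usually suppress $n$ elsewhere.

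**Definition 2.5.** Let $a\in L^2(0,T)$ be deterministic, and let $\Xi>0$ be independent of $W$. The plans *converge to $(a,\Xi)$* if $X^n\to X^a$ in probability, uniformly on compact subsets of $[0,T)$, and $(W,X^n(T))\to(W,X^a(T)\,\Xi)$ in law.

### 2.4 Local Risk Aversion

This subsection is needed only for Theorems 3.7 and 4.4. Call $w$ *smooth* if $w_p>0$ and both $w_p$ and $w_{pp}$ are continuous on $[0,T)\times(0,1)$. Call a random variable *regular* if it has a bounded, continuous, strictly positive density. If $L_N$ is regular, then so is every $L_k$, by convolution.

Let $S_k$ and $\psi_k$ be the survival function and density of $L_k$. The marginal utility and local relative risk aversion of self $k$ at wealth $e^y$ are
$$u_k(y)=e^{-\eta y}w_p(t_{k-1},S_k(y)),\qquad A_k=-\frac{u_k'}{u_k}=\eta+\frac{w_{pp}}{w_p}(t_{k-1},S_k)\,\psi_k.\tag{2.2}$$

**Lemma 2.6.** *Let $w$ be smooth and $k<N$. Suppose that $L_{k+1}$ is regular, $V_{t_{k-1}}(Z_{k+1})>-\infty$, and $R_k$ is a best reply for which $A_k$ is bounded. Then*
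$$\mathbb E[Z_ku_k(L_k)\mid\xi_k]=\lambda_kD_k,\qquad \lambda_k=\mathbb E[Z_ku_k(L_k)],\tag{2.3}$$
*and, for all $z<z'$,*
$$\int_{f_k(z)}^{f_k(z')}\Gamma_k(x)\,dx=s_k(z'-z),\qquad \Gamma_k(x)=\frac{\mathbb E[Z_{k+1}(u_kA_k)(x+L_{k+1})]}{\mathbb E[Z_{k+1}u_k(x+L_{k+1})]}.\tag{2.4}$$

Note that $\Gamma_k(x)$ is an average of values of $A_k$.

Given a random variable $L^*$ independent of $\xi$, let $S^y$ and $\psi^y$ be the survival function and density of $L^*+\sqrt y\,\xi$. Whenever the integrals converge, set
$$\Gamma(t,y)=\eta+\frac{\int e^{\gamma x}\,w_{pp}(t,S^y(x))\,\psi^y(x)^2\,dx}{\int e^{\gamma x}\,w_p(t,S^y(x))\,\psi^y(x)\,dx},\qquad y>0.\tag{2.5}$$

**Proposition 2.7.** *Let $w$ be smooth. Suppose that the following hold uniformly in $n$ and $k$, for some $r>1$.*

*(a) $L_N$ is regular. For $k<N$, $V_{t_{k-1}}(Z_{k+1})>-\infty$ and $0\le A_k\le K$.*

*(b) The $L_k$ are tight, $\sum_k\chi_k\le K$, and $\mathbb E[(Z_ku_k(L_k))^r]\le K$.*

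*(c) Either $A_k\ge c$ for all $k<N$, or $w_p\ge c$.*

*(d) $L_{k_n}\to L^*$ in law whenever $t_{k_n}\to T$.*

*Then every subsequence of the plans has a further subsequence converging to a pair $(a,e^{L^*})$ such that*
$$a(t)=\frac{\theta}{\Gamma(t,Y(t))},\qquad Y(t)=\int_t^Ta(s)^2\,ds\in(0,\infty),\qquad t<T.\tag{2.6}$$
*If all the $A_k$ with $k<N$ take values in a fixed closed interval, then so does $\theta/a$.*

Lemma 2.6 and Proposition 2.7 are proved in Appendices A and B.

## 3 Time-Invariant Probability Weighting

In this section $w$ and $V$ do not depend on $t$.

### 3.1 The Best Fair Lottery

Let $\hat w$ be the concave envelope of $w$. It is continuous and strictly increasing, and it is affine on each component of $\{\hat w>w\}$. Define the law of $X^*$ by
$$Q_{X^*}(1-p)=\frac{\hat w'(p)^{1/\eta}}{c_*},\qquad c_*=\int_0^1\hat w'(p)^{1/\eta}\,dp.\tag{3.1}$$
The integral is finite: if $\gamma<0$ then $1/\eta<1$, and otherwise $\hat w'(p)\le\hat w(p)/p\le Kp^{\delta-1}$.

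Thus $X^*>0$ and $\mathbb EX^*=1$. It is constant if and only if $w(p)\le p$ for all $p$. Put $V^*=V(X^*)$. The next lemma is the concavification argument of Xia and Zhou (2016) and Xu (2016) for a constant pricing kernel, with the remainder retained.

**Lemma 3.1.** *The number $V^*$ is finite, and every integrable $X\ge0$ satisfies*
$$V(X)\le V^*+c_*^\eta(\mathbb EX-1)-\int_0^\infty(\hat w-w)(\mathbb P(X>x))\,x^{-\eta}\,dx.\tag{3.2}$$
*If $\mathbb EX\le1$ and $V(X)\ge V^*$, then $X$ has the law of $X^*$.*

*Proof.* Let $\hat V$ be the RDU with weighting $\hat w$. By (2.1), $V(X)$ equals $\hat V(X)$ minus the integral in (3.2). That integral vanishes for $X^*$, because $\mathbb P(X^*>x)$ never lies in $\{\hat w>w\}$. So $V^*=\hat V(X^*)$. This equals $c_*^\eta/\gamma$ if $\gamma\ne0$ and $\int\hat w'\log\hat w'$ if $\gamma=0$, and both are finite.

Since $U'(Q_{X^*}(1-p))\,\hat w'(p)=c_*^\eta$, the tangent inequality for $U$ gives $\hat V(X)\le V^*+c_*^\eta(\mathbb EX-1)$. By strict concavity, equality requires $Q_X=Q_{X^*}$ a.e. ∎

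Each self can choose $R=1$, and Proposition 2.4(ii) lets the last self do at least as well as $X^*$. By backward induction, consistent plans exist on every partition, and each satisfies
$$V(Z_1)\ge V(Z_2)\ge\dots\ge V(Z_N)\ge V^*\ge U(1).\tag{3.3}$$

The laws in $\mathcal M_T$ with $V\ge U(1)$ form a compact set that excludes the point mass at zero. Hence $\mathbb P(Z_k>c)>c$, and $\mathbb E\sqrt{\rho(T)Z_1}$ is bounded away from zero. This expectation equals $\prod_k(1-\chi_k/2)$, so
$$\sum_k\chi_k\le K.\tag{3.4}$$

### 3.2 The Dichotomy

Call $M\ge0$ a *$\tau$-return* if it is a subsequential limit in law of products $M_n=\prod_{k\in I_n}R_k$, where $\limsup_n\sum_{k\in I_n}\Delta_k\le\tau$. Its law belongs to $\mathcal M_\tau$. The first proposition bounds the mean of a $\tau$-return by its concentration.

**Proposition 3.2.** *There is a universal constant $C$ with the following property. Let $M$ be a $\tau$-return with $\mathbb P(x\le M\le xe^\varepsilon)\ge p>0$ for some $x>0$ and $\varepsilon\in[0,1)$. Then*
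$$\mathbb EM\le\exp\big(C\theta\sqrt\tau\,\varepsilon/p\big).$$

*Proof.* We use the inequality of Esseen (1968). It states that, for independent $\ell_k$ with independent copies $\ell_k'$ and any $b>0$,
$$\sup_y\mathbb P\Big(y\le\sum_k\ell_k\le y+b\Big)\le C_0\,b\,\Big(\sum_k\mathbb E\big[(\ell_k-\ell_k')^2\wedge b^2\big]\Big)^{-1/2},$$
where $C_0$ is universal. All sums and products below run over $I_n$, and $n$ is large.

Fix $b\in(\varepsilon,1)$. Then $\log M_n$ lies in an interval of length $b$ with probability at least $p/2$. Let $m_k$ be a median of $R_k$, and put
$$v_k=\mathbb E\big[\log^2(R_k/m_k)\wedge b^2\big],\qquad J_k=\{|\log(R_k/m_k)|>b\}.$$
The symmetrization inequality $\mathbb P(|\ell_k-\log m_k|>y)\le2\,\mathbb P(|\ell_k-\ell_k'|>y)$ and Esseen's inequality give
$$\sum_k v_k\le8C_0^2b^2/p^2.$$
In particular, $\sum\mathbb P(J_k)$ is bounded in $n$. So is $\sum\mathbb E[D_k;J_k]$, by (3.4) and the inequality $D_k\le2(\sqrt{D_k}-1)^2+2$. Also $m_k\le3$, since
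$$1=\mathbb ED_k\ge m_k\big(\tfrac12-\mathbb E|\rho_k-1|\big).$$

Let $\zeta$ be the fifth root of the mesh, and let $G_k=\{|\rho_k-1|\le\zeta\}$. Since $\mathbb E(\rho_k-1)^4\le K\Delta_k^2$, both $\sum\mathbb P(G_k^c)$ and $\sum\mathbb E[|\rho_k-1|;G_k^c]$ tend to zero.

We have $|R_k-m_k|\le6|\log(R_k/m_k)|$ off $J_k$, and $|R_k-m_k|\le2D_k+3$ on $G_k$. Using $\mathbb ED_k=\mathbb E\rho_k=1$, we obtain
$$\begin{aligned}\mathbb E[R_k;G_k]-1&\le\mathbb E[(1-\rho_k)R_k;G_k]\\&=\mathbb E[(1-\rho_k)(R_k-m_k);G_k]-m_k\mathbb E[1-\rho_k;G_k^c]\\&\le6\sqrt{(e^{\theta^2\Delta_k}-1)\,v_k}+\zeta\,\mathbb E[2D_k+3;J_k]+3\,\mathbb E[|\rho_k-1|;G_k^c].\end{aligned}$$
The sums of the last two terms tend to zero. Independence and the Cauchy–Schwarz inequality therefore yield
$$\limsup_n\mathbb E\prod_kR_k1_{G_k}\le\exp\big(C\theta\sqrt\tau\,b/p\big).$$
The product converges in law to $M$. Apply Fatou's lemma and let $b\downarrow\varepsilon$. ∎

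The second proposition compares this gain with the loss from spreading the atom of $X^*$.

**Proposition 3.3.** *Suppose that $w$ is not concave. There is $\tau_0>0$ such that $M=1$ is the only $\tau_0$-return with $V(MX^*)\ge V^*$, where $M$ and $X^*$ are taken independent.*

*Proof.* Otherwise there are $\tau_j\downarrow0$ and $\tau_j$-returns $M^{(j)}$, not a.s. equal to one, such that $X_j=M^{(j)}X^*$ satisfies $V(X_j)\ge V^*$. The law of $X_j$ belongs to $\mathcal M_{\tau_j}$. By Lemmas 2.2 and 3.1, $X_j\to X^*$ in law.

Choose $0<p_1<p_2<1$ with $\hat w-w\ge c$ on $[p_1,p_2]$. In a neighbourhood of this interval, $Q_{X^*}(1-p)$ equals a constant $x^*>0$. Hence
$$x_j=Q_{X_j}(1-p_2)\to x^*,\qquad x_j'=Q_{X_j}(1-p_1)\to x^*,\qquad \varepsilon_j=\log(x_j'/x_j)\to0.$$

We have $\mathbb P(x_j\le X_j\le x_j')\ge p_2-p_1$. Conditioning on $X^*$ gives some $x>0$ with $\mathbb P(x\le M^{(j)}\le xe^{\varepsilon_j})\ge p_2-p_1$. By Proposition 3.2, for large $j$,
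$$\mathbb EX_j-1=\mathbb EM^{(j)}-1\le K\sqrt{\tau_j}\,\varepsilon_j.$$

For $x_j<x<x_j'$, the probability $\mathbb P(X_j>x)$ lies in $[p_1,p_2]$. So (3.2) gives
$$0\le V(X_j)-V^*\le\big(K\sqrt{\tau_j}-c\big)\,\varepsilon_j,$$
with $c$ and $K$ independent of $j$.

For large $j$ this forces $\varepsilon_j=0$. Then $\mathbb EX_j\le1$, and by Lemma 3.1 the product $M^{(j)}X^*$ has the law of $X^*$. Thus $\mathbb EM^{(j)}=\mathbb E\sqrt{M^{(j)}}=1$. This implies $M^{(j)}=1$ a.s., a contradiction. ∎

We can now prove the main result.

**Theorem 3.4.** *Let $\gamma<1$, and let $w$ be time-invariant and satisfy Assumption 2.1. Consistent plans exist on every partition, and the following assertions hold.*

*(i) If $w$ is not concave, then every sequence of consistent plans with mesh tending to zero converges to $(0,X^*)$. Moreover, $V(X^n(T))\to V^*$, and*
$$\sup_{t\le t_{N-1}}|X^n(t)-1|+\int_0^{t_{N-1}}|\sigma^\top\boldsymbol\pi^n|^2\,dt\longrightarrow0\quad\text{in probability}.$$

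*(ii) If $w$ is concave, then every partition has a unique consistent plan. Its exposure is at least $\theta/\eta$ almost everywhere, and*
$$V(X(T))\ge V\big(e^{\theta^2T/(2\eta)}X^*\big)>V^*.$$

*Proof.* Existence was shown together with (3.3).

(i) By (3.3) and Lemmas 2.2 and 3.1, $R_N\to X^*$ in law. Let $[t]$ be the largest of $t_0,\dots,t_{N-1}$ not exceeding $t$. Suppose that
$$X^n(t_{N-1})/X^n([t'])\to1\quad\text{in probability},$$
which is trivial for $t'=T$. Put $t=(t'-\tau_0)^+$.

Every limit point $M$ in law of $X^n([t'])/X^n([t])$ is a $\tau_0$-return. Along the corresponding subsequence, $X^n(T)/X^n([t])$ converges in law to $MX^*$ with independent factors. By (3.3) and Lemma 2.2, $V(MX^*)\ge V^*$. Proposition 3.3 gives $M=1$, so the supposition also holds at $t$. After finitely many steps we obtain $X^n(t_{N-1})\to1$ in probability.

Under the equivalent measure $d\mathbb Q=\rho(T)\,d\mathbb P$, each $X^n$ is a positive continuous martingale with mean one. The convergence therefore holds in $L^1(\mathbb Q)$. Doob's inequality gives uniform convergence on $[0,t_{N-1}]$, and then the quadratic variations tend to zero in probability.

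Since $R_N$ is independent of $\mathcal F_{t_{N-1}}$, the plans converge to $(0,X^*)$. The values converge by (3.3) and upper semicontinuity.

(ii) Uniqueness follows from Proposition 2.4(iii). Let $P$ be the rank of $(Z_k,\xi_k)$ from the top in the lexicographic order, that is, the conditional probability that an independent copy exceeds it. The pair has no atoms, so $P$ is uniform.

Put $H=w'(P)$. For fixed $Z_{k+1}$, it is increasing in $\xi_k$. By the Hardy–Littlewood inequality, $V(X)\ge\mathbb E[HU(X)]$, with equality at $X=Z_k$. Hence, for every bounded $g$, the function
$$\varepsilon\mapsto\mathbb E\Big[H\,U\Big(Z_ke^{\varepsilon g(\xi_k)}\big/\mathbb E[D_ke^{\varepsilon g(\xi_k)}]\Big)\Big]$$
is maximal at zero. Differentiating gives
$$R_k^\eta=\frac{\mathbb E[HZ_{k+1}^\gamma\mid\xi_k]}{\lambda_k\,\rho_k},\qquad\lambda_k=\mathbb E[HZ_k^\gamma].\tag{3.5}$$

Thus $R_k\rho_k^{1/\eta}$ is increasing in $\xi_k$. Within the period,
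$$X(t)/X(t_{k-1})=\mathbb E^{\mathbb Q}[R_k\mid\mathcal F_t]=F\big(t,B(t)-B(t_{k-1})\big),$$
where $F$ is a Gaussian convolution. It follows that $F(t,b)e^{-\theta b/\eta}$ is increasing in $b$. The exposure $\partial_b\log F$ is therefore at least $\theta/\eta$.

Finally, let $R^M$ be the return of the Merton exposure in period $k$. Let $Z=Q_Z(1-P')$, with $P'$ uniform and independent of $R^M$. Then
$$V(R^MZ)\ge\mathbb E[w'(P')\,U(R^MZ)]=V\big(e^{\theta^2\Delta_k/(2\eta)}Z\big).$$
For $k<N$, apply this with $Z=Z_{k+1}$. For $k=N$, apply it with an independent $Z=X^*$ and use Proposition 2.4(ii). Iterating gives the bound on the value. ∎

**Corollary 3.5.** *Suppose in addition that $w$ satisfies Assumption 2.1 of WXZ and is not the identity. Then no non-zero DSES is a limit of consistent plans, even on $[0,T)$.*

*Proof.* By Theorem 3.4 of WXZ, a non-zero DSES requires $h'(0)=0$. A concave $w$ other than the identity has $h'(0)<0$. So $w$ is not concave, and part (i) above applies. ∎

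### 3.3 The Limit for Concave Weighting

**Assumption 3.6.** The function $w$ is $C^2$ on $(0,1)$, with $w''<0$ and $w'(1-)>0$. The function $\mathcal T=-w'/w''$ is concave, and $w(p)\le Kp^\delta$ for some $\delta>\max(\gamma,0)$.

Let $\Gamma(y)$ be given by (2.5) with $L^*=\log X^*$, and put $\mathcal G(y)=\int_0^y\Gamma(v)^2\,dv$.

**Theorem 3.7.** *Under Assumption 3.6, we have $0<\Gamma<\eta$. As the mesh tends to zero, the consistent plans converge to $(a,X^*)$, where*
$$a(t)=\frac{\theta}{\Gamma(Y(t))},\qquad Y(t)=\mathcal G^{-1}\big(\theta^2(T-t)\big).$$

*Proof.* We verify the conditions of Proposition 2.7. Condition (c) holds because $w'\ge w'(1-)$. Condition (d) follows from (3.3) and Lemmas 2.2 and 3.1.

*Condition (a).* The values are finite by (3.3). Formula (3.5) gives $R_N^\eta=w'(\Phi(-\xi_N))/(\lambda_N\rho_N)$. So $f_N$ is $C^1$ with $f_N'\ge s_N/\eta$, and $L_N$ is regular. Moreover, $u_N(L_N)=\lambda_N\rho_N$, so $u_N$ decreases. By (2.2), this means that $\psi_N\le\eta\,\mathcal T(S_N)$.

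The inequality $\psi\le\eta\,\mathcal T(S)$ survives the addition of an independent variable $\ell$. Indeed, by Jensen's inequality,
$$\mathbb E\psi(y-\ell)\le\eta\,\mathbb E\,\mathcal T(S(y-\ell))\le\eta\,\mathcal T\big(\mathbb ES(y-\ell)\big).\tag{3.6}$$
This is a form of the link between log-concavity and dispersion found by Lewis and Thompson (1981). Hence $0\le A_k\le\eta$ for all $k$.

*Condition (b).* In (3.5), $\lambda_k$ equals $\gamma V(Z_k)$, or $1$ if $\gamma=0$, so it is bounded above. Also $H\ge w'(1-)$. Finally $\mathbb EZ_{k+1}^\gamma\ge c$, because $\mathbb P(Z_{k+1}>c)>c$ and $\mathcal M_T$ is tight. Consequently,
$$D_k\ge c_0\,\rho_k^{1-1/\eta}\quad\text{for some }c_0\in(0,1).$$

Fix $q>0$. The last bound gives $\mathbb E[D_k^{-q};D_k<c_0/2]\le K_q\Delta_k$. For $x\ge c_0/2$ we have
$$x^{-q}-1+q(x-1)\le K_q(\sqrt x-1)^2,$$
and for $x<c_0/2$ the left side is at most $x^{-q}$. As $\mathbb ED_k=1$, it follows that $\mathbb ED_k^{-q}\le1+K_q(\chi_k+\Delta_k)$.

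By (3.4), independence and the Cauchy–Schwarz inequality, every negative moment of $Z_k$ is uniformly bounded. So the $L_k$ are tight. Moreover,
$$\mathbb E[(Z_ku_k(L_k))^r]=\int_0^1Q_{Z_k}(1-p)^{\gamma r}\,w'(p)^r\,dp,\qquad w'(p)\le Kp^{\delta-1}.$$
This is uniformly bounded for $r$ close to one. If $\gamma\le0$, use Hölder's inequality. If $\gamma>0$, use $Q_{Z_k}(1-p)\le Kp^{-1/q}$ with $q<1$ and $q\delta>\gamma$.

*Identification.* Extend $\mathcal T$ by zero at $0$ and $1$, which keeps it concave. The law of $L^*$ satisfies $\psi=\eta\,\mathcal T(S)$ a.e. By (3.6), the function $\eta-\psi^y/\mathcal T(S^y)$ takes values in $[0,\eta)$.

This function is not identically zero. Otherwise $w'(S^y(x))$ would be proportional to $e^{\eta x}$, contradicting $w'(1-)>0$. Since $\Gamma(y)$ is an average of it with positive weights, $0<\Gamma(y)<\eta$. In particular, $\mathcal G$ is strictly increasing.

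By (2.6), every subsequential limit satisfies $\Gamma(Y)^2Y'=-\theta^2$ a.e. and $Y(T)=0$. Thus $\mathcal G(Y(t))=\theta^2(T-t)$. This determines the limit, so the whole sequence converges. ∎

**Example 3.8.** (i) Let $\gamma=0$ and $w(p)=\Phi(\Phi^{-1}(p)/\lambda)$ with $\lambda>1$. This function is inverse-S shaped, and its unique DSES is Merton's portfolio (WXZ, Example 3.6). By Theorem 3.4(i), the consistent plans converge to holding no stock, however close $\lambda$ is to one. The terminal lottery has an atom at its lowest value and an unbounded upper tail.

If the selves were confined to constant proportions, all returns would be lognormal and $V$ would equal $\mathbb E\log$. Merton's portfolio would then be the best reply on every partition. So the discrepancy comes from trading within a period.

(ii) Let $w(p)=p^\alpha$ with $\max(\gamma,0)<\alpha<1$. Then $h'(0)<0$, so there is no DSES. Assumption 3.6 holds with $\mathcal T(p)=p/(1-\alpha)$. The limit holds strictly more than the Merton position and ends with the Pareto lottery
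$$Q_{X^*}(1-p)=\frac{\alpha-\gamma}{\eta}\,p^{-(1-\alpha)/\eta}.$$

## 4 Time-Dependent Probability Weighting

We now let $w$ depend on time, and measure its curvature by
$$\kappa(t,z)=\partial_z\log w_p(t,\Phi(z)).$$

**Assumption 4.1.** The function $w$ is smooth, and there are $\beta_-,\beta_+\ge0$ with $\beta_-+\beta_+<\theta$ such that
$$-\beta_-\sqrt{T-t}\le\kappa(t,z)\le\beta_+\sqrt{T-t}\qquad\text{for all }t<T,\ z\in\mathbb R.$$

Since $w_p(t,\cdot)$ integrates to one, this gives $ce^{-K|z|}\le w_p(t,\Phi(z))\le Ke^{K|z|}$. Hence $w_p(t,\cdot)$ is bounded in every $L^r(0,1)$ with $r<\infty$, and the growth condition in Assumption 2.1 is automatic. Set
$$\underline a=\frac{\theta-\beta_+}{\eta},\qquad\overline a=\frac{\theta\,\underline a}{\theta-\beta_+-\beta_-}.$$
These constants satisfy
$$\eta-\beta_-/\underline a=\theta/\overline a,\qquad\eta+\beta_+/\underline a=\theta/\underline a.\tag{4.1}$$

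Following Hu, Jin and Zhou (2021), let $h(t,x)=\mathbb E[e^{x\xi}w_p(t,\Phi(\xi))]$. Put
$$\bar\kappa(t,v)=\frac{\mathbb E[\kappa(t,\xi)\,e^{-\gamma v\xi}\,w_p(t,\Phi(\xi))]}{h(t,-\gamma v)}.$$
With $L^*=0$, a change of variables and Gaussian integration by parts turn (2.5) into
$$\Gamma(t,y)=\eta+\frac{\bar\kappa(t,\sqrt y)}{\sqrt y}=1+\frac{h_x(t,-\gamma\sqrt y)}{h(t,-\gamma\sqrt y)\sqrt y}.\tag{4.2}$$
The singular ODE of WXZ is therefore
$$Y'(t)=-\frac{\theta^2}{\Gamma(t,Y(t))^2},\qquad Y(T)=0.\tag{4.3}$$

A solution is *positive* if $Y>0$ on $[0,T)$. A positive solution is *maximal* if it dominates all the others. By Proposition 4.2 of WXZ, a positive solution along which $\Gamma>0$ generates a DSES with exposure $\theta/\Gamma(t,Y(t))$.

The next proposition gives a bound that holds on every partition.

**Proposition 4.2.** *Under Assumption 4.1, consistent plans exist on every partition. In each of them, $L_N$ is regular and all difference quotients of $f_k$ lie in $[\underline a\sqrt{\Delta_k},\overline a\sqrt{\Delta_k}]$. For $k<N$, we have $V_{t_{k-1}}(Z_{k+1})>-\infty$ and $\theta/\overline a\le A_k\le\theta/\underline a$.*

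*Proof.* By Proposition 2.4, the last self maximizes $\mathbb E[w_p(t_{N-1},\Phi(-\xi_N))\,U(R)]$ over increasing functions $R$ of $\xi_N$ with cost one. Without the monotonicity constraint, the unique maximizer is proportional to $(w_p(t_{N-1},\Phi(-\xi_N))/\rho_N)^{1/\eta}$. Its logarithm has derivative
$$\frac{s_N-\kappa(t_{N-1},-z)}{\eta}\in\big[\underline a\sqrt{\Delta_N},\,\overline a\sqrt{\Delta_N}\big].$$
So it is increasing and is the best reply, and $L_N$ is regular.

Suppose the claim holds for all selves after $k$. Then $L_{k+1}$ is a Lipschitz function of a Gaussian vector, so $V_{t_{k-1}}(Z_{k+1})$ is finite and best replies exist. Take any one of them. Let $b_k\ge0$ be the infimum of the difference quotients of $f_k$. Put
$$b_j=\underline a\sqrt{\Delta_j}\ \ (j>k),\qquad b=(b_k,\dots,b_N),\qquad\tau=T-t_{k-1}.$$

View $L_k$ as a function of $(\xi_k,\dots,\xi_N)$. For $\varepsilon>0$,
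$$\{L_k\le y+\varepsilon\}\subset\{L_k\le y\}+\varepsilon b/|b|^2.$$
The standard Gaussian measure $\nu$ satisfies $\Phi^{-1}(\nu(E+v))\le\Phi^{-1}(\nu(E))+|v|$ for every Borel set $E$ and vector $v$. This shift inequality follows from the Neyman–Pearson lemma; see Kuelbs and Li (1998).

Hence $z(y)=\Phi^{-1}(S_k(y))$ satisfies $0\le-z'\le1/|b|$. By (2.2), $A_k=\eta-\kappa(t_{k-1},z)\,z'$, so
$$\eta-\beta_-\sqrt\tau/|b|\le A_k\le\eta+\beta_+\sqrt\tau/|b|.\tag{4.4}$$
Lemma 2.6 now applies, and (2.4) gives
$$b_k\ge\frac{s_k}{\eta+\beta_+\sqrt\tau/|b|}>0.$$

Let $\alpha=b_k/\sqrt{\Delta_k}$, and suppose that $\alpha<\underline a$. Then $|b|\ge\alpha\sqrt\tau$, so the last display gives $\eta\alpha+\beta_+\ge\theta$. This says that $\alpha\ge\underline a$, a contradiction.

Thus $\alpha\ge\underline a$ and $|b|\ge\underline a\sqrt\tau$. The bounds on $A_k$ follow from (4.1) and (4.4). The upper bound on the difference quotients then follows from (2.4). ∎

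The lower bound just obtained singles out one solution of the ODE.

**Proposition 4.3.** *Under Assumption 4.1, any solution $Y$ of (4.3) with $Y(t)\ge\underline a^2(T-t)$ for all $t$ is the maximal positive solution.*

*Proof.* In the region $y\ge\underline a^2(T-t)$, formulas (4.1) and (4.2) give $\theta/\overline a\le\Gamma\le\theta/\underline a$. The derivative $\partial_v\bar\kappa$ is $-\gamma$ times the covariance of $\kappa(t,\xi)$ and $\xi$ under the tilted law that defines $\bar\kappa$. Hence $|\partial_v\bar\kappa|\le K\sqrt{T-t}$ for bounded $v$. In particular, the right side of (4.3) is locally Lipschitz in $y$ in this region for $t<T$.

Suppose that a positive solution $Y_1$ exceeds $Y$ at some time $t'$. By local uniqueness, $Y_1>Y$ on $[t',T)$. Then $Y_1\le\overline a^2(T-t)$ there, so $\omega=\log(Y_1/Y)$ is positive and bounded.

Let $G(t,v)=v\,\Gamma(t,v^2)=\eta v+\bar\kappa(t,v)$. For $t$ near $T$ and $\sqrt Y\le v\le\sqrt{Y_1}$, we have $G_v\ge\eta/2$ and $0<G\le K\sqrt{T-t}$. Therefore
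$$\omega'=\frac{\theta^2}{G(t,\sqrt Y)^2}-\frac{\theta^2}{G(t,\sqrt{Y_1})^2}\ge\frac{c\,(\sqrt{Y_1}-\sqrt Y)}{(T-t)^{3/2}}\ge\frac{c\,\omega}{T-t}.$$
This makes $\omega$ unbounded as $t\uparrow T$, a contradiction. ∎

**Theorem 4.4.** *Let $\gamma<1$ and let Assumption 4.1 hold. Then (4.3) has a maximal positive solution $\overline Y$, and it generates a DSES with exposure*
$$a(t)=\frac{\theta}{\Gamma(t,\overline Y(t))}\in[\underline a,\overline a].$$
*Every sequence of consistent plans with mesh tending to zero converges to $(a,1)$.*

*Proof.* Proposition 4.2 gives conditions (a) and (c) of Proposition 2.7. It also shows that $\ell_k$ and $\log D_k$ are $K\sqrt{\Delta_k}$-Lipschitz functions of $\xi_k$.

A $b$-Lipschitz function $g$ satisfies the Gaussian concentration bound $\mathbb Ee^{q(g(\xi)-\mathbb Eg(\xi))}\le e^{q^2b^2/2}$. Together with $\mathbb ED_k=1$ and Jensen's inequality, this gives $-K\Delta_k\le\mathbb E\log D_k\le0$. Consequently,
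$$\chi_k\le K\Delta_k,\qquad\mathbb EZ_k^q\le e^{K_q(T-t_{k-1})}\quad\text{for all }q\in\mathbb R.$$
Condition (b) follows by Hölder's inequality. Condition (d) holds with $L^*=0$, because $\mathbb E[Z_k+Z_k^{-1}-2]\to0$ when $t_k\to T$.

By Proposition 2.7, every subsequence has a further subsequence converging to some $(a,1)$. Here $\underline a\le a\le\overline a$, and $Y(t)=\int_t^Ta^2$ solves (4.3). Proposition 4.3 identifies $Y$ as the maximal solution. The limit is therefore unique, and the whole sequence converges. ∎

**Example 4.5.** Let $\gamma=0$ and
$$w(t,p)=p-b\sqrt{T-t}\;p(1-p),\qquad 0<b\big(\sqrt{2/\pi}+\theta\sqrt T\big)<\theta.$$
Assumption 4.1 holds with $\beta_-=0$ and $\beta_+=b\sqrt{2/\pi}/(1-b\sqrt T)$. Here $h_x(t,0)=b\sqrt{(T-t)/\pi}$. By Theorems 4.12 and 4.13 of WXZ, zero is a DSES, and there is a continuum of other DSESes.

The function $(\theta-b/\sqrt\pi)^2(T-t)$ solves (4.3), and it is maximal by Proposition 4.3. So the consistent plans converge to the constant exposure $\theta-b/\sqrt\pi$.

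## 5 Concluding Remarks

For a CRRA investor with time-invariant probability weighting, investment survives the loss of commitment exactly when the weighting is concave. Spike variations by constant proportions give different predictions, because they omit the lotteries that can be manufactured in an arbitrarily short period. Under the curvature bound of Section 4, no such lottery remains in the limit, and backward induction selects the maximal equilibrium.

Several questions remain open. We have not identified the limit for concave weighting outside Assumption 3.6, or for time-dependent weighting outside Assumption 4.1. For weighting that is neither concave nor convex, we have not excluded ties among best replies, and equilibria that break such ties according to the history are not covered. Finally, the terminal lottery uses unbounded leverage, and the independence of the returns uses CRRA utility and non-random coefficients. Relaxing these features would require further arguments.

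## Appendix A. Proof of Lemma 2.6

Write $w=w(t_{k-1},\cdot)$ and $V=V_{t_{k-1}}$, and let $|g|\le1$. The variable $L_k+\varepsilon g(\xi_k)$ has survival function
$$S_\varepsilon(y)=\mathbb E\,S_{k+1}\big(y-\ell_k-\varepsilon g(\xi_k)\big).$$
Its density $\psi_\varepsilon$ and the derivative $\partial_\varepsilon S_\varepsilon$ are continuous in $\varepsilon$, and $|\partial_\varepsilon S_\varepsilon|\le\psi_\varepsilon$.

So $e^{\gamma y}\partial_\varepsilon w(S_\varepsilon(y))$ is dominated by $e^{\gamma y}w'(S_\varepsilon(y))\psi_\varepsilon(y)$. The integral of this bound is
$$\int_0^1Q_{Z_ke^{\varepsilon g}}(1-p)^\gamma\,dw(p).$$
It is finite and continuous in $\varepsilon$, because the logarithms of the quantiles are $1$-Lipschitz in $\varepsilon$. By generalized dominated convergence we may differentiate (2.1), and we obtain
$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}V\big(Z_ke^{\varepsilon g(\xi_k)}\big)=\mathbb E[g(\xi_k)\,Z_ku_k(L_k)].$$

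Dividing the return by its cost $\mathbb E[D_ke^{\varepsilon g(\xi_k)}]$ makes it feasible. By homogeneity, this subtracts $\lambda_k\mathbb E[g(\xi_k)D_k]$ from the derivative. The resulting derivative vanishes for every $g$, which proves (2.3).

Put $\Lambda(x)=\mathbb E[Z_{k+1}u_k(x+L_{k+1})]$. Then (2.3) reads
$$\Lambda(f_k(z))=\lambda_ke^{-s_kz-s_k^2/2}\quad\text{for a.e. }z.$$
Since $\log u_k$ is $C^1$ and Lipschitz, $\Lambda$ is finite everywhere and $C^1$, with $-\Lambda'/\Lambda=\Gamma_k$. By right-continuity, the identity holds for every $z$. Taking logarithms gives (2.4). ∎

## Appendix B. Proof of Proposition 2.7

Fix $t^\circ<T$. In Steps 1–3, $n$ is large and $k=k_n$ is any index with $t_{k-1}\le t^\circ$. Constants may depend on $t^\circ$.

**Step 1: a local limit theorem.** The periods $j$ with $k<j<N$ have total length at least $\tau=(T-t^\circ)/2$. By (a) and (2.4), each such $\ell_j$ has a density bounded by $K/\sqrt{\Delta_j}$.

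Call $j$ *good* if $\chi_j\le2K\Delta_j/\tau$, with $K$ as in (b). The good periods have total length at least $\tau/2$. For good $j$, Chebyshev's inequality applied to $\sqrt{D_j}-1$ and $\log\rho_j$ gives $\mathbb P(|\ell_j|\le K\sqrt{\Delta_j})\ge1/2$.

Thus $\ell_j/\sqrt{\Delta_j}$ has density at most $K$ and puts mass at least $1/2$ on $[-K,K]$. For any $v\neq0$ and any phase $\alpha$, consider the points $x\in[-K,K]$ at which $vx-\alpha$ is within $c\min(|v|,1)$ of $2\pi\mathbb Z$. If $c$ is small, they form a set of measure at most $1/(4K)$. So $\ell_j/\sqrt{\Delta_j}$ lies in the rest of $[-K,K]$ with probability at least $1/4$. After rescaling, this gives
$$|\mathbb Ee^{iv\ell_j}|\le\exp\big(-c\min(v^2\Delta_j,1)\big).$$

Let $j_*$ be a longest good period, and let $\Delta_*$ be its length. For $|v|\le\Delta_*^{-1/2}$, the characteristic functions of $L_k$ and $L_{k+1}$ are bounded by $e^{-cv^2}$. For larger $|v|$ they are bounded by $e^{-c/\Delta_*}|\mathbb Ee^{iv\ell_{j_*}}|$. By Plancherel's theorem, the squared $L^2$ norm of the latter bound is at most $K\Delta_*^{-1/2}e^{-2c/\Delta_*}$, which tends to zero.

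Consequently, whenever $L_k$ or $L_{k+1}$ converges in law, its density converges in $L^2$, and hence in $L^1$ by Scheffé's lemma. The limiting characteristic function is bounded by $e^{-cv^2}$. So the limiting density is real analytic, and therefore positive a.e.

**Step 2: convergence of $\Gamma_k$.** Pass to a subsequence along which $t_{k-1}\to t$, and $L_k\to L$ and $L_{k+1}\to L'$ in law. Let $S$ be the survival function of $L$, and define $u$ and $A$ from $t$ and $L$ as in (2.2).

By Step 1, $0<S<1$, $u_k\to u$ locally uniformly, and $A_k\to A$ in $L^1_{\rm loc}$. The function $A$ is continuous, with $0\le A\le K$. By (c), it is not identically zero. In the second case of (c), this is because $A\equiv0$ would make $w_p(t,S(y))$ proportional to $e^{\eta y}$.

The $\ell_k=L_k-L_{k+1}$ are tight, so $\mathbb P(|\ell_k|\le b)\ge1/2$ for some fixed $b$. On this event, and for $x$ in a bounded set, the Lipschitz property of $\log u_k$ gives
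$$Z_{k+1}u_k(x+L_{k+1})\le KZ_ku_k(L_k).$$
By independence and (b), the left side is bounded in $L^r$. So the tails in (2.4) are uniformly negligible, and for $x_n\to x$,
$$\Gamma_k(x_n)\longrightarrow\frac{\mathbb E[e^{L'}(uA)(x+L')]}{\mathbb E[e^{L'}u(x+L')]}>0.\tag{B.1}$$

The medians $x_k=f_k(0)$ are bounded. Since the indices $k_n$ were arbitrary, (B.1) has two consequences, both uniform in $k$:

- $\Gamma_k\ge c$ on $[x_k-1,x_k+1]$;
- $\sup_{|x-x_k|\le\varepsilon_n}|\Gamma_k(x)-\Gamma_k(x_k)|\to0$ whenever $\varepsilon_n\to0$.

In particular, $a_k=\theta/\Gamma_k(x_k)$ is bounded.

**Step 3: lognormal approximation.** By (2.4), the inequality $\Gamma_k\ge0$, and Step 2,
$$f_k(z)=x_k+(a_k+o(1))\sqrt{\Delta_k}\,z,$$
uniformly in $k$ and in $|z|\le\Delta_k^{-1/4}$. Let $\bar D_k$ be $\rho_k$ times the return of the constant exposure $a_k$. On $\{|\xi_k|\le\Delta_k^{-1/4}\}$ we then have
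$$D_k=c_k^2\,\bar D_k\exp\big(o(\sqrt{\Delta_k})\,\xi_k\big),$$
with deterministic $c_k>0$ satisfying $c_k^2=e^{x_k+O(\Delta_k)}$.

By tightness and the smoothness of $w$, the multiplier $\lambda_k=\int_0^1Q_{Z_k}(1-p)^\gamma\,w(t_{k-1},dp)$ is bounded away from zero. So (2.3) and (b) show that $D_k$ is bounded in $L^r$, as is $\bar D_k$. Both therefore have mass $o(\Delta_k)$ on $\{|\xi_k|>\Delta_k^{-1/4}\}$. It follows that
$$\big\|\sqrt{D_k}-c_k\sqrt{\bar D_k}\big\|_2=o(\sqrt{\Delta_k}).$$
Both square roots have norm one, so $c_k=1+o(\sqrt{\Delta_k})$. Hence $x_k\to0$ and $\mathbb E\sqrt{D_k\bar D_k}=1-o(\Delta_k)$.

Take products over all $k$ with $t_{k-1}\le t^\circ$. By independence, $\mathbb E\prod\sqrt{D_k\bar D_k}\to1$, and therefore $\prod D_k-\prod\bar D_k\to0$ in $L^1$. Let $a^n$ be the step function equal to $a_k$ in period $k$. Doob's inequality for the martingale $\rho(X^n-X^{a^n})$ yields
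$$\sup_{t\le t^\circ}|X^n(t)-X^{a^n}(t)|\to0\quad\text{in probability}.\tag{B.2}$$

**Step 4: identification.** Choose a diagonal subsequence along which $L_1$ converges in law, and $\int_0^ta^n$ and $\int_0^t(a^n)^2$ converge locally uniformly on $[0,T)$. Denote the last limit by $y(t)$.

Let $k$ be the period containing $t<T$. In the decomposition $L_1=\log X^n(t_{k-1})+L_k$, the summands are independent. By (B.2), the first converges to a normal law with variance $y(t)$. Dividing characteristic functions shows that $L_k$ converges in law to some $L(t)$. So does $L_{k+1}$, since $\ell_k\to0$ in probability.

For $t<t'<T$, the law of $L(t)$ is that of $L(t')$ plus an independent normal variable with variance $y(t')-y(t)$. By (d), $L(t')\to L^*$ in law as $t'\uparrow T$. These normal laws are therefore tight. So $Y(t)=y(T-)-y(t)$ is finite, and $L(t)$ is distributed as a translate of $L^*+\sqrt{Y(t)}\,\xi$. Also $Y(t)>0$, since $a^n\ge\theta/K$.

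Apply (B.1) with $L=L'=L(t)$ and $x=0$. The limit is unchanged by translating $L(t)$, and it equals $\Gamma(t,Y(t))$. Thus
$$a^n(t)\to a(t)=\theta/\Gamma(t,Y(t)).$$
Bounded convergence gives (2.6), and (B.2) gives $X^n\to X^a$ on compact subsets of $[0,T)$. The bounds on $A_k$ pass to $\Gamma_k$, and hence to $\theta/a$.

Finally, for $t<t'<T$, the pair $(W|_{[0,t]},X^n(T))$ converges in law to $(W|_{[0,t]},X^a(t')e^{L(t')})$, with $L(t')$ independent of $W$. Letting $t'\uparrow T$ and then $t\uparrow T$ identifies the limit of the tight sequence $(W,X^n(T))$ as $(W,X^a(T)e^{L^*})$. ∎
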